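# ON THE RESTORATION OF DISTRIBUTIONS FROM CONVEX PARTITIONS INTO AT MOST FOUR CELLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The R-function assigns to a partition the second moment of the conditional means of its cells. Lember proved that a continuous distribution on the line is determined by its mean and its R-function. We consider arbitrary distributions on $\Re^m$ with a finite first moment. Convex partitions into four cells determine the distribution, apart from one explicit family of pairs supported on at most two points. Three cells suffice, with the same exception, on the line or if the distribution has an atom. They suffice without exception if the mean is given. Two cells suffice if the mean and the masses of all hyperplanes are given, and then a stability estimate with the best constant holds.

**Key words:** R-function, quadratic loss function, convex partitions, characterization of distributions.

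## 1. PRELIMINARIES

Unless stated otherwise, $P$ and $Q$ are probability measures on $\Re^m$ with finite first moments, and all sets are Borel. If $P(A)>0$, put
$$a_P(A)=\frac1{P(A)}\int_A x\,dP,\qquad C_P(A)=P(A)\|a_P(A)\|^2 .$$
If $P(A)=0$, put $C_P(A)=0$. A *convex $k$-partition* $S=\{S_1,\dots,S_k\}$ is a partition of $\Re^m$ into convex sets, some of which may be empty.

**Definition 1.1.** *The R-function of $P$ is*
$$R_k(S,P)=\sum_{i=1}^k C_P(S_i).$$
*We write $P\sim_k Q$ if $R_k(S,P)=R_k(S,Q)$ for every convex $k$-partition $S$.*

Clearly $P\sim_kQ$ implies $P\sim_jQ$ for $j\le k$. When the second moment is finite, $\int\|x\|^2dP-R_k(S,P)$ is the $k$-means loss of $S$.

Lember [1, Proposition 2.1] showed that two continuous distributions on $\Re^1$ with the same mean and the same R-function coincide. For $k=2$ he also observed that neither continuity nor equality of the means can be omitted. We remove the restriction to the line and show that both assumptions become unnecessary for slightly larger $k$. One ambiguity remains for every $k$.

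**Definition 1.2.** *$P$ and $Q$ are called twins if*
$$P=p\delta_x+(1-p)\delta_y,\qquad Q=(1-p)\delta_x+p\delta_y,$$
*where $\|x\|=\|y\|$ and $0\le p\le1$.*

Twins satisfy $P\sim_kQ$ for all $k$, and twins with the same mean are equal.

**Theorem 1.1.** *Let $P$ and $Q$ be probability measures on $\Re^m$ with finite first moments.*

(i) *If $P\sim_2Q$, the means are equal, and $P(L)=Q(L)$ for every hyperplane $L$, then $P=Q$.*

(ii) *If $P\sim_3Q$ and the means are equal, then $P=Q$.*

(iii) *If $P\sim_3Q$, and either $m=1$ or $P$ has an atom, then $P$ and $Q$ are equal or twins.*

(iv) *If $P\sim_4Q$, then $P$ and $Q$ are equal or twins.*

Lember's result is the case of (i) in which $m=1$ and all points have mass zero. Section 3 shows that neither side condition in (i) can be dropped, and that for $m\ge2$ the second cannot be replaced by the absence of atoms. By those examples, the number three in (ii) and (iii) cannot be lowered. We do not know whether four can be lowered to three in (iv). The undecided case is that of atomless distributions with different means in dimension $m\ge2$.

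The shape of $R_2$ and the location of its maximum are studied by Nistor and Popescu [2]. Two related characterizations use other data. The conditional means of all intervals determine a continuous distribution on the line [3]. The quadratic quantization error, as a function of two prescribed centres, determines a distribution with a finite second moment [4]. The square of that error is linear in $P$, whereas the R-function is nonlinear and displays neither the centres nor the masses of the cells.

Our main tool is Ward's cost [5] of merging two disjoint sets,
$$D_P(A,B)=C_P(A)+C_P(B)-C_P(A\cup B)=\frac{P(A)P(B)}{P(A)+P(B)}\,\|a_P(A)-a_P(B)\|^2. \tag{1.1}$$
It is zero if either set is null, and it is defined for finite measures as well. By the last expression, *any point may serve as the origin* when $D_P$ is computed from $C_P$. The conditional mean of a convex set belongs to that set. Hence, for disjoint convex sets, $D_P(A,B)>0$ exactly when both have positive mass. We put $\Delta=C_P-C_Q$.

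**Definition 1.3.** *A pair of disjoint sets $(A,B)$ is called matched if $D_P(A,B)=D_Q(A,B)$, that is, if $\Delta(A\cup B)=\Delta(A)+\Delta(B)$.*

## 2. THE SPACE $\Re^1$

The following proposition will later be applied to restrictions of $P$ and $Q$ to lines, so the total masses are not assumed equal.

**Proposition 2.1.** *Let $P$ and $Q$ be finite measures on $\Re^1$ such that $((s,t],(t,v])$ is matched for all real $s<t<v$. Suppose that the support of $P$ has at least two points. Then the supports coincide. If the common support is $\{x,y\}$, then*
$$\frac1{P\{x\}}+\frac1{P\{y\}}=\frac1{Q\{x\}}+\frac1{Q\{y\}}. \tag{2.1}$$
*If it has at least three points, then $P=Q$.*

*Proof.* An interval $(s,t]$ of positive $P$-mass contains an interval of the same type that has positive $P$-mass and is adjacent to another such interval. The cost of merging these two is positive, so $Q(s,t]>0$. The argument can now be reversed. Thus $P$ and $Q$ have the same null intervals $(s,t]$ and the same support. Equality (2.1) follows from (1.1).

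Let the support have at least three points. By restricting both measures to $(-n,n]$ with $n$ arbitrarily large, we may assume that it is bounded. Put $F(t)=P(-\infty,t]$ and, where $F(t)>0$,
$$r_t=1/F(t),\qquad a_t=a_P((-\infty,t]).$$
A tilde denotes the same quantities for $Q$. If $F(s)>0$ and $J=(s,t]$ has positive mass, then
$$K(s,t):=D_P((-\infty,s],J)=\frac{(a_t-a_s)^2}{r_s-r_t}, \tag{2.2}$$
$$h_J:=\frac{a_t-a_s}{r_s-r_t}=F(s)(a_P(J)-a_s)=F(t)(a_P(J)-a_t). \tag{2.3}$$
With $h(x)=\int(x-y)_+\,dP(y)$, formula (2.3) gives $h(s)<h_J\le h(t)$.

Suppose that $J'=(t,v]$ also has positive mass, and put $\theta=(r_s-r_t)/(r_s-r_v)$. Since $a_t$ is nondecreasing, (2.2) yields
$$\varphi(\theta)=\sqrt{K(s,v)},\qquad\text{where }\ \varphi(z)=\sqrt{K(s,t)z}+\sqrt{K(t,v)(1-z)}.$$
Moreover, $2\varphi'(\theta)=\sqrt{r_s-r_v}\,(h_J-h_{J'})<0$. A strictly concave function takes a given value with a negative derivative at most once. Since $K=\tilde K$, we get $\theta=\tilde\theta$.

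Hence all the points $(r_t,\tilde r_t)$ lie on one line. Together with (2.2), this gives constants $\lambda>0$, $c$, $d$ such that
$$\tilde r_t=\lambda^2r_t+c,\qquad \tilde a_t=\lambda a_t+d,\qquad \tilde h_J=h_J/\lambda .$$
By (2.3), $a_P(J)=a_s+r_sh_J$, and therefore $a_Q(J)=\lambda a_P(J)+d+ch_J/\lambda$. Shrinking $J$ to a support point $x$ other than the smallest, we obtain
$$x=\lambda x+d+ch(x)/\lambda. \tag{2.4}$$
At the smallest support point $h$ vanishes, and (2.4) follows by letting $t$ decrease to that point in $\tilde a_t=\lambda a_t+d$.

The second derivative of the convex function $h$ is $P$, so $h$ cannot agree with an affine function at three support points. Thus $c=0$, and then (2.4) gives $\lambda=1$. So $\tilde r=r$ and $P=Q$. □

We deduce the case $m=1$ of Theorem 1.1(iii), using only partitions given by cutting points, as in [1].

**Corollary 2.1.** *Let $m=1$ and $k\ge3$. If $R_k(S,P)=R_k(S,Q)$ for all partitions of the form $(-\infty,t_1],(t_1,t_2],\dots,(t_{k-1},\infty)$, then $P$ and $Q$ are equal or twins.*

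*Proof.* Letting a cutting point decrease to its predecessor, we obtain the same equality for three and for two cells. Subtraction gives
$$\Delta((s,t])=\Delta((-\infty,t])-\Delta((-\infty,s]),$$
so adjacent intervals are matched. By Proposition 2.1, if $P\ne Q$, then either both are point masses or they have a common support $\{x,y\}$.

Point masses with the same R-function are twins. In the second case put $p=P\{x\}$ and $q=Q\{x\}$. By (2.1), $q=1-p\ne p$. A cut between $x$ and $y$ gives $(p-q)(x^2-y^2)=0$, so $|x|=|y|$. □

## 3. RESTORING A DISTRIBUTION BY 2-PARTITIONS

For an open half-space $H$, let $R_2(H,P)$ denote the R-function of the partition $\{H,H^c\}$. Put
$$b_P(H)=\int_Hx\,dP,\qquad h_P(u,t)=\int(\langle u,x\rangle-t)_+\,dP .$$
The function $h_P$ determines all one-dimensional projections of $P$, and hence $P$. Up to the sign of $t$, it is the support function of the lift zonoid of Koshevoy and Mosler [6]. We examine a maximum point of $h_P-h_Q$, as in comparison proofs for first-order equations (cf. [7]).

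**Proposition 3.1.** *Suppose that $P$ and $Q$ have the same mean and that $Q(L)\le P(L)$ for every hyperplane $L$. Then*
$$\sup_{\|u\|=1,\ t\in\Re}\big(h_P(u,t)-h_Q(u,t)\big)\le\frac12\sup_H\big(R_2(H,P)-R_2(H,Q)\big)_+^{1/2}. \tag{3.1}$$

*Proof.* A common translation changes neither side, so let the mean be zero. Then
$$R_2(H,P)=\frac{\|b_P(H)\|^2}{P(H)(1-P(H))}\qquad\text{if }0<P(H)<1. \tag{3.2}$$
The function $w=h_P-h_Q$ is continuous and satisfies $w(u,t)=w(-u,-t)$. It therefore tends to zero as $|t|\to\infty$, uniformly in unit vectors $u$. If the left side $\delta$ of (3.1) is positive, it is attained at some $(u,t)$. Let
$$H=\{x:\langle u,x\rangle>t\},\qquad L=\partial H .$$
The one-sided derivatives in $t$ give $P(H)\ge Q(H)$ and $P(H\cup L)\le Q(H\cup L)$. Since $Q(L)\le P(L)$, it follows that $P(H)=Q(H)=:p$.

By homogeneity, $w(v,s)-\delta\|v\|\le0$ on $\Re^{m+1}$, with equality at $(u,t)$. The one-sided derivative at this point in a direction $(v,s)$ is thus nonpositive:
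$$\langle v,\,b_P(H)-b_Q(H)-\delta u\rangle+\int_L(\langle v,x\rangle-s)_+\,d(P-Q)\le0 .$$
Let $s\to\infty$. As $v$ is arbitrary, $b_P(H)=b_Q(H)+\delta u$. This forces $0<p<1$, since otherwise both vectors would vanish. Also $\langle u,b_Q(H)\rangle\ge0$, because the mean is zero. Now (3.2) gives
$$R_2(H,P)-R_2(H,Q)\ge\frac{\delta^2}{p(1-p)}\ge4\delta^2 .\qquad\square$$

Applying the proposition in both directions proves Theorem 1.1(i).

**Example 3.1.** Let $Z$ have a density proportional to $(1+\|x\|^2)^{-(m+2)/2}$. Its projections on unit vectors have the density $\frac12(1+t^2)^{-3/2}$, which is the law with a constant R-function found in [1, (3.8)]. For $H=\{\langle u,x\rangle>t\}$ we have
$$P(H)=\frac12\Big(1-\frac t{\sqrt{1+t^2}}\Big),\qquad b_P(H)=\frac u{2\sqrt{1+t^2}},$$
so $R_2(H,P)=1$. The laws of $Z+\mu$ and $Z-\mu$ are therefore related by $\sim_2$, and the condition on the means in (i) is needed.

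For the laws of $Z$ and $\varepsilon Z$, $0<\varepsilon<1$, the left side of (3.1) is at least $(1-\varepsilon)/2$ and the right side is $\frac12\sqrt{1-\varepsilon^2}$. Thus the constant $1/2$ is the best possible in every dimension.

**Example 3.2.** We construct a continuum of atomless distributions in the plane with the same mean and the same $R_2$. Fix $0\le r<1$. For $r\le\zeta\le1$, elementary integration gives
$$\frac1\pi\int_{r^2}^{\zeta^2}\sqrt{\frac{\zeta^2-y}{y-r^2}}\,\Big(2-\frac{r^2}y\Big)dy=\zeta(\zeta-r). \tag{3.3}$$
Taking $\zeta=1$, we see that there is a random variable $Y$ with mass $r$ at zero and with density
$$\frac1\pi\sqrt{\frac{1-y}{y-r^2}}\,\Big(2-\frac{r^2}y\Big),\qquad r^2<y<1 .$$
Let $V=\pm\sqrt{Y/(1-Y)}$, with an independent fair sign. Let $\Theta$ be independent of $V$, with density $\frac12\cos\theta$ on $(-\pi/2,\pi/2)$. The law $P_r$ of $X=(V/\cos\Theta,\tan\Theta)$ is atomless and has mean zero. It gives positive mass to every half-plane, mass $r$ to the line $x_1=0$, and mass zero to all other lines.

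For $\xi\in\Re^3$ put $s=(\xi_0^2+\xi_2^2)^{1/2}$. Then
$$\Phi(\xi):=E|\xi_0+\xi_1X_1+\xi_2X_2|=\int_0^{\pi/2}E\max(s\cos\theta,|\xi_1V|)\,d\theta .$$
For $|\xi_1|=1$ and $\zeta=s/\sqrt{1+s^2}$, formula (3.3) gives
$$\frac{\partial\Phi}{\partial s}=\frac1\zeta\,E\sqrt{\frac{(\zeta^2-Y)_+}{1-Y}}=\max(r,\zeta).$$
Also $\Phi-s\to0$ as $s\to\infty$. By homogeneity, $\Phi(\xi)=\|\xi\|$ if $s\ge r\|\xi\|$, and $\Phi(\xi)=rs+\sqrt{1-r^2}\,|\xi_1|$ otherwise. In both regions $\|\nabla\Phi\|=1$ for $s>0$.

For $H=\{\xi_0+\xi_1x_1+\xi_2x_2>0\}$ with $\xi_2\neq0$, we have $\nabla\Phi=(2P_r(H)-1,\,2b_{P_r}(H))$. Hence $R_2(H,P_r)=1$ by (3.2). Up to a single point, every partition of the plane into two nonempty convex sets is a pointwise limit of such partitions. Therefore $P_r\sim_2P_0$ for all $r$.

## 4. RESTORING A DISTRIBUTION BY 3-PARTITIONS

In this section $P\sim_3Q$. We first collect some matched pairs.

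An *order interval* is an interval of the lexicographic order in some affine coordinate system. Order intervals are convex. Points, segments, hyperplanes and half-spaces are order intervals in suitable coordinates.

For $m\ge2$, a linear surjection $\Pi:\Re^m\to\Re^2$ and a point $y\in\Re^2$, define the *apex* $N=\Pi^{-1}(y)$ and the *sectors*
$$W(\alpha,\beta]=\{x\notin N:\ \arg(\Pi x-y)\in(\alpha,\beta]\ (\mathrm{mod}\ 2\pi)\},\qquad 0\le\beta-\alpha\le\pi .$$
A sector is convex, and so is its union with $N$.

**Lemma 4.1.** *The following pairs are matched:*

(a) *two adjacent intervals of the same lexicographic order;*

(b) *$(M,H)$, where $H$ is an open half-space, $M=\{x\in\partial H: s<\langle v,x\rangle\le t\}$, and $v\neq0$ is parallel to $\partial H$;*

(c) *$(W(\alpha,\beta],W(\beta,\gamma])$ and $(W(\alpha,\beta],N)$, where $\alpha\le\beta\le\gamma\le\alpha+\pi$.*

*Proof.* Comparing a 3-partition with a 2-partition gives the following rule: $(A,B)$ is matched whenever $A$, $B$, $A\cup B$ and $(A\cup B)^c$ are all convex.

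(a) Let $I$ precede $J$, and let $A$ be the set of all points preceding $I$. By the rule, $\Delta(A\cup I\cup J)$ equals both $\Delta(A)+\Delta(I\cup J)$ and $\Delta(A)+\Delta(I)+\Delta(J)$.

(b) Put $M'=\{x\in\partial H:\langle v,x\rangle>t\}$. Splitting $H\cup M\cup M'$ in two ways, we get
$$\Delta(H\cup M)+\Delta(M')=\Delta(H)+\Delta(M\cup M').$$
Now apply (a) to $(M,M')$.

(c) The convex set $W(\beta+\pi,\alpha+2\pi]\cup N$ completes each of the pairs
$$\big(W(\alpha,\beta],\,W(\beta,\beta+\pi]\big),\qquad \big(W(\alpha,\gamma],\,W(\gamma,\beta+\pi]\big)$$
to a convex 3-partition. Hence
$$\Delta(W(\alpha,\gamma])-\Delta(W(\alpha,\beta])=\Delta(W(\beta,\beta+\pi])-\Delta(W(\gamma,\beta+\pi]).$$
By the rule, the right side is $\Delta(W(\beta,\gamma])$. This proves the first assertion. The second follows as in (b), with $N$, $W(\alpha,\beta]$, $W(\beta,\alpha+\pi]$ in place of $H$, $M$, $M'$. □

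**Reduction.** Suppose that $P$ is not a point mass. Every order interval of positive $P$-mass contains one whose mass lies in $(0,1)$, and the latter has an adjacent interval of positive mass. By (a), both of these have positive $Q$-mass. So $Q$ is not a point mass and, by symmetry, $P$ and $Q$ have the same null order intervals. In particular, they have the same atoms and the same null half-spaces, and their supports have the same affine hull.

Convex partitions of this hull extend to $\Re^m$ by orthogonal projection. Moving the origin to the nearest point of the hull subtracts the same constant from both R-functions and from $\|x\|^2$ on the hull. We may therefore replace $\Re^m$ by the hull. If the hull is a line, Corollary 2.1 applies. If $P$ and $Q$ are point masses, they are twins because $P\sim_1Q$. In proving (ii)–(iv) we may thus assume that
$$m\ge2,\qquad P(L)<1\ \text{ and }\ Q(L)<1\ \text{ for every hyperplane }L. \tag{4.1}$$

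The next lemma extracts linear information from the nonlinear data. It uses one fixed set that can be merged with every member of a family.

**Lemma 4.2.** *Let $Y$ be convex with $P(Y),Q(Y)>0$. Let $U$ be disjoint from $Y$, and let $\vartheta:U\to\Re^1$ be a Borel function with convex level sets. Put $M_I=\vartheta^{-1}(I)$. Suppose that $(M_I,Y)$ and $(M_I,M_J)$ are matched for all $I=(s,t]$, $J=(t,v]$. Then the signed measure*
$$\sigma(I)=\frac{P(M_I)}{P(Y)}-\frac{Q(M_I)}{Q(Y)}$$
*is purely atomic.*

*Proof.* Let $C_P^*$ be $C_P$ computed with the origin at $a_P(Y)$, and let $C_Q^*$ be $C_Q$ computed with the origin at $a_Q(Y)$. Since the pairs $(M_I,M_J)$ are matched,
$$\tau(I)=C_P^*(M_I)-C_Q^*(M_I)$$
is additive on adjacent intervals. Put $e(I)=D_P(M_I,Y)=D_Q(M_I,Y)$. By (1.1),
$$C_P^*(M_I)=e(I)\Big(1+\frac{P(M_I)}{P(Y)}\Big),$$
and likewise for $Q$. Subtracting, we obtain
$$\tau(I)=e(I)\,\sigma(I). \tag{4.2}$$
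As $e(I)$ is at most $C_P^*(M_I)$ and at most $C_Q^*(M_I)$, it follows that
$$|\tau(I)|\le\frac{\big\|\int_{M_I}(x-a_P(Y))\,dP\big\|^2}{P(Y)}+\frac{\big\|\int_{M_I}(x-a_Q(Y))\,dQ\big\|^2}{Q(Y)}\le\omega(I)^2 .$$
Here $\omega$ is the image under $\vartheta$ of a sufficiently large multiple of the finite measure $(1+\|x\|)\,d(P+Q)$ on $U$. Subdivide $I$ with mesh tending to zero and use additivity. This gives
$$|\tau(I)|\le\sum_{t\in I}\omega\{t\}^2\le\omega_a(I)^2, \tag{4.3}$$
where $\omega_a$ is the atomic part of $\omega$.

Put $n(I)=(P+Q)(M_I)$. We differentiate with respect to $n$ along dyadic intervals $I$ shrinking to $t$. At $n$-almost every $t$ that is not an atom, the following hold. First, $\omega_a(I)/n(I)\to0$. Second, at least one of $P(M_I)/n(I)$ and $Q(M_I)/n(I)$ has a positive limit; say the first. Third, $a_P(M_I)$ then converges to the conditional $P$-mean given $\vartheta=t$.

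This conditional mean lies in the convex set $\vartheta^{-1}(t)$, so it differs from $a_P(Y)\in Y$. By (1.1), $e(I)/n(I)$ has a positive limit. Now (4.2) and (4.3) give $\sigma(I)/n(I)\to0$. Hence $d\sigma/dn$ vanishes almost everywhere off the atoms of $n$. □

**Proposition 4.1.** *If $P\sim_3Q$ and (4.1) holds, then the restrictions of $P$ and $Q$ to each hyperplane coincide.*

*Proof.* Denote the atomless parts of $P$ and $Q$ by $P_c$ and $Q_c$.

We first compare the atoms. For an atom $x$ put $\kappa(x)=1/P\{x\}-1/Q\{x\}$. By Lemma 4.1(a), Proposition 2.1 applies on the line through any two distinct atoms $x,x'$, and gives $\kappa(x)+\kappa(x')=0$.

Suppose that $\kappa$ is not identically zero. Then there are at most two atoms, and $\kappa\ne0$ at each of them. By (4.1), $P_c\ne0$. By Proposition 2.1, no line through an atom carries mass of $P_c+Q_c$.

Fix an atom $x$, and let $Z,Z'$ be independent with law proportional to $P_c+Q_c$. The vectors $Z-x$ and $Z'-x$ are almost surely linearly independent. By Fubini's theorem, for almost every $\Pi$ their images under $\Pi$ are almost surely linearly independent as well. For such $\Pi$, the preimage of every line through $y=\Pi x$ is null for $P_c+Q_c$. We may also require that the apex $N$ contain no other atom.

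Apply Lemma 4.2 with $Y=N$ and with $\vartheta$ the polar angle, first on $U=W(0,\pi]$ and then on $U=W(\pi,2\pi]$. Its hypotheses hold by Lemma 4.1(c). The images of $P_c$ and $Q_c$ under $\vartheta$ are atomless, so we obtain
$$\frac{Q\{x\}}{P\{x\}}=\frac{Q_c(\Re^m)}{P_c(\Re^m)} .$$
This holds for each atom $x$. Since both total masses are 1, the common ratio is 1, a contradiction. Hence $P$ and $Q$ have the same atomic part $P_a$.

Now let $L$ be a hyperplane, and let $H$ be an open side of $L$ with positive mass. Such a side exists by (4.1). For almost every $v$ parallel to $L$, the images of $P_c|_L$ and $Q_c|_L$ under $\langle v,\cdot\rangle$ are atomless, again by Fubini's theorem. By Lemma 4.1(a),(b) and Lemma 4.2 with $Y=H$, $U=L$, these images agree after division by $P(H)$ and $Q(H)$, respectively. Continuity of characteristic functions gives
$$\frac{P_c|_L}{P(H)}=\frac{Q_c|_L}{Q(H)} .$$

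If $P_c(L)=0$, we are done. Otherwise $Q_c|_L=cP_c|_L$ for some $c$, and $Q(H)=cP(H)$ for both sides $H$ of $L$, including a null side. Adding the masses, we find $1-P_a(L)=c(1-P_a(L))$, so $c=1$. □

*Proof of Theorem 1.1(ii).* Under (4.1), combine Proposition 4.1 with part (i). In the remaining cases $P$ and $Q$ are equal or twins, and twins with the same mean are equal. □

*Proof of Theorem 1.1(iii).* Assume (4.1), and let $x$ be an atom. By (ii), it suffices to show that the means agree.

Given a unit vector $u$, choose $\Pi$ with first coordinate $\langle u,\cdot\rangle$, and put $y=\Pi x$. By Proposition 4.1, $P(N)=Q(N)>0$. Apply Lemma 4.2 to $Y=N$ and any sector $U$. The measure $\sigma$ is purely atomic. It also has no atoms, because the level sets of the angle lie in hyperplanes. So $P(U)=Q(U)$.

Let $H$ be the set of points following $x$ in a lexicographic order with first coordinate $\langle u,\cdot\rangle$. It differs from a sector by a subset of a hyperplane, so $P(H)=Q(H)$. Also $P\{x\}=Q\{x\}$, and $(\{x\},H)$ is matched. By (1.1), the vectors
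$$B_P=\int_H(z-x)\,dP(z),\qquad B_Q=\int_H(z-x)\,dQ(z)$$
have equal norms.

Put $\psi(v)=\int\langle v,z-x\rangle_+\,d(P-Q)(z)$. By Proposition 4.1, $\psi$ is differentiable away from zero, and $\nabla\psi(u)=B_P-B_Q$. Suppose that its maximum $\delta$ on the unit sphere is positive and is attained at $u$. Homogeneity gives $B_P=B_Q+\delta u$. Since $\langle u,B_Q\rangle\ge0$, this contradicts $\|B_P\|=\|B_Q\|$.

Thus $\psi\le0$, and by symmetry $\psi=0$. Finally, $\psi(v)-\psi(-v)$ is the scalar product of $v$ with the difference of the means. □

## 5. RESTORING A DISTRIBUTION BY 4-PARTITIONS

It remains to prove Theorem 1.1(iv). By Section 4 we may assume that (4.1) holds, that $P$ and $Q$ are atomless, and that they agree on every hyperplane. The fourth cell will let a small triangle play the role of an atom.

For almost every linear surjection $\Pi:\Re^m\to\Re^2$, the images $\bar P,\bar Q$ of $P,Q$ are atomless. Fix such a $\Pi$. It suffices to show that $\bar P=\bar Q$, since the characteristic functions of $P$ and $Q$ then agree on a dense set. Put
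$$\nu=\bar P+\bar Q,\qquad f=d\bar P/d\nu,\qquad g=1-f .$$
At most countably many lines have positive $\nu$-mass. On their union $\Lambda$ the measures $\bar P$ and $\bar Q$ coincide.

If $y\notin\Lambda$, the masses and first moments of the sectors at $y$ depend continuously on the angles. A sector of positive $P$-mass then splits into two such sectors. By Lemma 4.1(c) and symmetry, $P$ and $Q$ have the same null sectors at $y$.

The following averaging lemma uses a covering argument known from kernel regression (see [8]).

**Lemma 5.1.** *Let $K$ be an open triangle containing $0$, and let $\varphi\in L^1(\nu)$. As $\varepsilon\to0$, the functions*
$$y\mapsto\frac1{\nu(y+\varepsilon K)}\int_{y+\varepsilon K}\varphi\,d\nu$$
*converge to $\varphi$ in $L^1(\nu)$.*

*Proof.* This is clear for continuous $\varphi$ with compact support. By density and Fubini's theorem, it is enough to bound
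$$\int_{z-\varepsilon K}\frac{\nu(dy)}{\nu(y+\varepsilon K)}$$
uniformly in $z$ and $\varepsilon$. Let $K$ contain the disc of radius $2\varrho$ about $0$. Cover $z-\varepsilon K$ by discs $B$ of radius $\varepsilon\varrho$, the number of discs depending only on $K$. If $y\in B$, then $B\subset y+\varepsilon K$. So each disc contributes at most 1. □

**Lemma 5.2.** *For $\nu$-almost every $y\notin\Lambda$ we have $0<f(y)<1$, and there are points $a,\tilde a\in\Re^m$ such that*
$$\|a_P(W)-a\|^2=\lambda(y)\,\|a_Q(W)-\tilde a\|^2,\qquad \lambda(y)=\frac{g(y)}{f(y)}, \tag{5.1}$$
*for every non-null sector $W$ at $y$.*

*Proof.* For each rational triple $\alpha<\beta<\gamma<\alpha+\pi$, fix an open triangle $K\ni0$ two of whose interior angles consist of the directions $(\alpha,\beta)$ and $(\gamma,\alpha+\pi)$. Apply Lemma 5.1 to $f$ and to the $\nu$-densities of the images of the vector measures $x\,dP$ and $x\,dQ$. A diagonal argument gives a sequence $\varepsilon_n\to0$ along which, for almost every $y$, all these averages converge to the values at $y$ for all the chosen triangles. Fix such a $y\notin\Lambda$ in the support of $\nu$.

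For a chosen triangle put $T_n=\Pi^{-1}(y+\varepsilon_nK)$ and $\nu_n=\nu(y+\varepsilon_nK)$. Then
$$\nu_n\to0,\qquad P(T_n)/\nu_n\to f(y),\qquad Q(T_n)/\nu_n\to g(y).$$
If $f(y)>0$, then $a_P(T_n)$ tends to a point $a$ that does not depend on $K$. If $g(y)>0$, then $a_Q(T_n)$ likewise tends to a point $\tilde a$.

Let $W$ be $W(\alpha,\beta]$ or $W(\gamma,\alpha+\pi]$, and suppose that it is non-null. Extend the corresponding angle of $y+\varepsilon_nK$ to an infinite open angle, and let $V_n$ be its preimage with $T_n$ removed. The sets $T_n$, $V_n$ and $T_n\cup V_n$ are convex, and the complement of their union splits into two convex sets. Since $P\sim_4Q$, the pair $(T_n,V_n)$ is matched. The indicators of $V_n$ converge almost everywhere to that of $W$. So (1.1) gives
$$\frac{P(T_n)}{\nu_n}\|a_P(T_n)-a_P(V_n)\|^2=(1+o(1))\frac{Q(T_n)}{\nu_n}\|a_Q(T_n)-a_Q(V_n)\|^2, \tag{5.2}$$
where $a_P(V_n)\to a_P(W)$, $a_Q(V_n)\to a_Q(W)$, and a term with zero mass is read as zero. If $0<f(y)<1$, the limit is (5.1). By continuity, (5.1) extends from rational angles to all non-null sectors.

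Suppose that $f(y)=0$, and put $\psi(W)=\|a_Q(W)-\tilde a\|$. By (5.2),
$$\psi(W)=\lim_n\sqrt{P(T_n)/\nu_n}\ \|a_P(T_n)\|,$$
and the right side depends only on the triangle. Thus
$$\psi(W(\alpha,\beta])=\psi(W(\gamma,\alpha+\pi])$$
whenever both sectors are non-null. By continuity this also holds for real $\beta\le\gamma$.

Choose a rational $\alpha$ and a real $\beta$ such that $W_1=W(\alpha,\beta]$ and $W_2=W(\beta,\alpha+\pi]$ are both non-null. Then $\psi(W_1)=\psi(W_2)$. Moreover, $\psi(W(\alpha,\gamma])=\psi(W_1)$ as long as $\gamma\ge\beta$ and $W(\gamma,\alpha+\pi]$ is non-null. Increasing $\gamma$ until this last sector becomes null, we get $\psi(W_1\cup W_2)=\psi(W_1)$.

So the three distinct collinear points $a_Q(W_1)$, $a_Q(W_1\cup W_2)$, $a_Q(W_2)$ are equidistant from $\tilde a$, which is impossible. The case $g(y)=0$ is symmetric. □

*Proof of Theorem 1.1(iv).* Call $y\notin\Lambda$ *regular* if the conclusion of Lemma 5.2 holds at $y$. Let $W_1,W_2$ be adjacent non-null sectors at a regular point, with total angle at most $\pi$. We claim that
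$$Q(W_1)=cP(W_1)\ \text{ and }\ Q(W_2)=cP(W_2)\quad\Longrightarrow\quad c=\lambda(y). \tag{5.3}$$
Indeed, compute $D_P(W_1,W_2)$ with the origin at $a$ and $D_Q(W_1,W_2)$ with the origin at $\tilde a$. Applying (5.1) to $W_1$, $W_2$ and their union gives $D_Q=(c/\lambda(y))D_P$. The two costs are equal and positive, so (5.3) follows.

Let $\Omega$ be the closed convex hull of the support of $\nu$. By (4.1), it has interior points. We treat its interior and its boundary in turn.

*The interior.* Let $y$ be a regular interior point. Every sector of angle $\pi$ at $y$ is non-null. By continuity, there is $\eta>0$ such that all these sectors have $(P+Q)$-mass greater than $2\eta$.

Rotate a ray about $y$. Let $G(s)$ be the $(Q-P)$-mass swept out when the swept $(P+Q)$-mass is $s$. This defines a Lipschitz function of period 2 on $\Re^1$. Choose $s_0$ minimizing $G(s+\eta)-G(s)$. By periodicity the minimum is nonpositive. Hence the affine function $\ell$ that agrees with $G$ at $s_0$ and $s_0+\eta$ has a slope $\rho\le0$. The function $\chi=G-\ell$ satisfies
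$$\chi(s_0)=\chi(s_0+\eta)=0,\qquad \chi(s+\eta)\ge\chi(s)\ \text{ for all }s .$$

It follows that $\chi$ takes some value three times in an interval of length $2\eta$. To see this, take any $s\in(s_0,s_0+\eta)$. If $\chi(s)=0$, the value is $0$. If $\chi(s)>0$, the signs of $\chi$ at $s_0,s,s_0+\eta,s+\eta$ are $0,+,0,+$. If $\chi(s)<0$, its signs at $s-\eta,s_0,s,s_0+\eta$ are $-,0,-,0$. In both of the last two cases the value $\chi(s)/2$ is taken three times.

The three points delimit two adjacent non-null sectors of total angle less than $\pi$. Each of them satisfies $(Q-P)(W)=\rho\,(Q+P)(W)$. By (5.3),
$$\lambda(y)=\frac{1+\rho}{1-\rho}\le1 .$$
Interchanging $P$ and $Q$ gives $\lambda(y)=1$. Therefore $\bar Q-\bar P$ is concentrated on $\partial\Omega\setminus\Lambda$.

*The boundary.* Suppose that $\bar P\ne\bar Q$. Then $\partial\Omega$ is neither empty nor a union of lines, so it is a simple convex curve. The total masses of $\bar P$ and $\bar Q$ are equal, so the regular points of this curve with $\lambda>1$ form a set of positive $\nu$-measure. By one-sided differentiation of atomless measures along the curve, we can choose such a point $y$ for which every sufficiently short arc with endpoint $y$, on either side, has positive $(\bar Q-\bar P)$-mass.

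Measure angles from a supporting line at $y$, so that $\Omega$ lies in the directions $[0,\pi]$. The function $\Gamma(\theta)=(Q-P)(W(0,\theta])$ is continuous, and $\Gamma(\pi)=0$. By convexity, and up to null subsets of lines through $y$, a short arc on one side of $y$ is the part of $\partial\Omega$ seen in the directions $(0,\theta']$. A short arc on the other side is the part seen in the directions $(\theta'',\pi]$. Hence $\Gamma(\theta')>0>\Gamma(\theta'')$, and $\Gamma(\theta)=0$ for some $\theta$ between $\theta'$ and $\theta''$.

The sectors $W(0,\theta]$ and $W(\theta,\pi]$ are non-null, and each has equal $P$- and $Q$-mass. By (5.3), $\lambda(y)=1$, a contradiction.

Thus $\bar P=\bar Q$ for almost every $\Pi$, and $P=Q$. □

## REFERENCES

1. Lember, J. On the restoration of distribution functions. *Proc. Estonian Acad. Sci. Phys. Math.*, 1996, **45**, 2/3, 250–258.
2. Nistor, M.-A. and Popescu, I. One-cut risk profiles under quadratic loss: discrete convexity, continuous limits, and higher dimensions. arXiv:2609.05357, 2026.
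3. Ruiz, J. M. and Navarro, J. Characterizations based on conditional expectations of the doubled truncated distribution. *Ann. Inst. Statist. Math.*, 1996, **48**, 563–572.
4. Liu, Y. and Pagès, G. Characterization of probability distribution convergence in Wasserstein distance by $L^p$-quantization error function. *Bernoulli*, 2020, **26**, 1171–1204.
5. Ward, J. H. Hierarchical grouping to optimize an objective function. *J. Amer. Statist. Assoc.*, 1963, **58**, 236–244.
6. Koshevoy, G. and Mosler, K. Lift zonoids, random convex hulls and the variability of random vectors. *Bernoulli*, 1998, **4**, 377–399.
7. Crandall, M. G. and Lions, P.-L. Viscosity solutions of Hamilton–Jacobi equations. *Trans. Amer. Math. Soc.*, 1983, **277**, 1–42.
8. Devroye, L. P. and Wagner, T. J. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.*, 1980, **8**, 231–239.
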